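# The Convergence Ratio of the Safeguard Line Search for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye's primal-scaling interior algorithm for convex quadratic programming selects its barrier parameter by a safeguard line search. Its proved convergence ratio is $1-\frac{1}{4\sqrt n}$, but a constant ratio was reported from computation. We ask what that constant is, for problems whose feasible region is bounded and has an interior point.

Under strict complementarity the ratio is eventually below $2/3$. If the primal-dual solution is also unique, two consecutive ratios eventually sum to at most $1+O(n^{-1/2})$. Suppose further that the number $\nu$ of active constraints is large and that their complementarity products are separated at one late iterate. Then the iterates zigzag across the central path, and the long-run ratio lies between $0.478$ and $1/2$, up to $O(\nu^{-1/2})$.

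If strict complementarity fails at $j\ge1$ indices, the ratio is eventually $1-(1.08\ldots)D^{-1/4}+O(D^{-1/2})$, where $D=j(n-j)/n$. In all cases the iteration count is at most $8n^{1/4}\ln(z^0/\epsilon)$ plus a term depending only on the constraint and Hessian matrices. The exponent $1/4$ is best possible.

Key words: Convex Quadratic Programming, Primal Scaling, Largest-Step Path Following, Convergence Ratio, Strict Complementarity.

Abbreviated title: Convergence Ratio of the Safeguard Line Search

In 1987, Ye [19] gave one of the first $O(\sqrt nL)$-iteration algorithms for convex quadratic programming (QP). Its Newton matrix uses only the primal iterate and the mean complementarity. He added a line search that lowers the barrier parameter as far as a centrality safeguard allows, and he reported a constant convergence ratio on most problems. Similar Newton matrices appear in the nonsymmetric conic method of Skajaa and Ye [13] and in the recent complementarity algorithm of Ma, Végh and Vladu [8].

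Local convergence has since been studied mainly for primal-dual scaling. Under strict complementarity, McShane [9] and Gonzaga [7] obtained superlinear convergence results for largest-step algorithms, and Ye and Anstreicher [20] proved quadratic convergence of the predictor-corrector algorithm. Without it, Monteiro and Wright [11] showed that a large class of Newton methods is at best linear. El-Bakry, Tapia and Zhang [6] found the ratio $1/4$ when the step lengths tend to one, and Sturm [15] recovered superlinear convergence with second derivatives of the path.

For primal barrier methods, M. H. Wright [18] explained why the first Newton step after a parameter reduction is poor, and Conn, Gould and Toint [4] analyzed better first steps. These results do not give the ratio of an algorithm that, like Ye's, never stops to recenter. To my knowledge, $1-\frac1{4\sqrt n}$ has remained the only published bound for it.

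In this paper, we ask which constant Ye observed. For large nondegenerate problems the answer is essentially one half: apart from runs with a persistent coincidence, the line search gains about one binary digit per iteration. The choice between primal and primal-dual scaling, which does not affect the order of the classical bound, therefore decides between linear and superlinear convergence. We also find the ratio when strict complementarity fails, and show that the worst-case cost of a further digit is of order $n^{1/4}$.

Several ideas have precedents. The zigzag resembles Akaike's theorem on steepest descent [1]. Tsuchiya and Monteiro [16] interpreted affine scaling near a solution as a Newton centering step of variable length. Bruin, Fokkink, Gu and Roos [3] studied the logistic-type dynamics of a primal-dual affine scaling method. Sonnevend, Stoer and Zhao [14] obtained the exponent $1/4$ for special linear programs. Our count of exceptional iterations follows the approach developed for linear programming by Vavasis and Ye [17], Monteiro and Tsuchiya [10], and Dadush, Huiberts, Natura and Végh [5].

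## 1. Convex Quadratic Programming

We consider

$$\text{QP}\qquad \text{minimize}\quad \tfrac12x^TQx+c^Tx\qquad\text{subject to}\quad Ax=b,\ x\ge0,$$

where $x\in R^n$, $n\ge2$, $A$ has full row rank, and $Q=R^TR$ for a matrix $R$ with at most $n$ rows. As in [19], we assume throughout:

A1 there is a feasible $x>0$;

A2 the feasible region is bounded.

A *pair* $(x,s)$ satisfies $Ax=b$ and $s=Qx+c-A^Ty$ for some $y$. It is optimal if $x,s\ge0$ and $x^Ts=0$. The optimal pairs form a convex set. Fix one, $(x^*,s^*)$, with maximal supports, and put

$$B^*=\{i:x_i^*>0\},\qquad N^*=\{i:s_i^*>0\},\qquad J^*=\{i:x_i^*=s_i^*=0\}.$$

By A1 and A2, $B^*\neq\emptyset$. QP is *strictly complementary* if $J^*=\emptyset$. It is *nondegenerate* if, in addition, the optimal pair is unique.

For fixed $A$ and $Q$, almost every $(b,c)$ satisfying A1 and A2 gives a nondegenerate problem. Indeed, the optimal value is convex in $b$ and concave in $c$, so it is differentiable in each almost everywhere, and this gives uniqueness. The data with $J^*\ne\emptyset$ lie in finitely many proper subspaces.

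Let $W=\{(h,Rh):Ah=0\}$. A *circuit* is a nonzero vector of $W$ with minimal support. Let $\kappa\ge1$ be the largest ratio between the moduli of two nonzero entries of a circuit [5]. It does not depend on $b$ or $c$. We use two known facts.

F1 Every vector of $W$ is a sum of at most $\dim W$ circuits whose nonzero entries agree with it in sign [12].

F2 If the columns of $V$ are a basis of $W$ and $\Omega$ is positive diagonal, then $V(V^T\Omega V)^{-1}V^T\Omega$ is a convex combination of the maps $g\mapsto VV_I^{-1}g_I$. Here $V_I$ runs over the nonsingular square row submatrices of $V$ [2].

Products of vectors are componentwise, $X=\operatorname{diag}(x)$, $e$ is the vector of ones, and $P=I-ee^T/n$. From now on, $u_B$ denotes $u$ with its entries outside $B$ set to zero. **Constants in $O(\cdot)$ are absolute.** The symbol $o(1)$ denotes a quantity that tends to zero with the duality gap, for a fixed problem.

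## 2. The Safeguard Line Search

Let $\alpha=1-\frac{\sqrt2}2=0.2928\ldots$. For a positive pair define

$$z=\frac{x^Ts}{n},\qquad w=\frac{Xs}{z},\qquad v=w-e.$$

The pair is *safe* if $\|v\|\le\alpha$. From a safe pair, Ye's step with barrier parameter $\lambda=tz$, $t\in[0,1]$, solves

$$X\triangle s+zX^{-1}\triangle x=tze-Xs,\qquad A\triangle x=0,\qquad \triangle s=Q\triangle x-A^T\triangle y. \tag{1}$$

Call $t$ *admissible* if $(x^+,s^+)=(x+\triangle x,s+\triangle s)$ is safe. The Theorem of [19] states that $t=1-\alpha/\sqrt n$ is admissible and gives $z^+\le(1-\frac1{4\sqrt n})z$. We study Algorithm 2 of [19] without change.

**Algorithm:**

Given a safe pair $(x^0,s^0)$, set $k=0$;

**while** $z^k\ge\epsilon$ **do**

  begin

    select the admissible $t\le1-\alpha/\sqrt n$ that minimizes $z^+$;

    let $(x^{k+1},s^{k+1})=(x^+,s^+)$ and $k=k+1$;

  end.

We write $r_k=z^{k+1}/z^k$. Asymptotic statements refer to infinite runs, with $\epsilon=0$.

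Let $\Pi$ be the orthogonal projection onto $\{(X^{-1}h,Rh/\sqrt z):Ah=0\}$, and let $T$ be its leading $n\times n$ block. Then $0\preceq T\preceq I$, and $Tg$ minimizes $\|d-g\|^2+\|RXd\|^2/z$ subject to $AXd=0$. Put

$$\tau=1-t,\qquad \eta=Tv,\qquad d=X^{-1}\triangle x,\qquad q=d(\tau e+d),\qquad \bar q=e^Tq/n.$$

Note that $\|\eta\|\le\alpha$. System (1) gives

$$d=T(te-w)=-\tau Te-\eta,\qquad X^{-1}x^+=e+d,\qquad Xs^+/z=te-d. \tag{2}$$

Hence $X^+s^+/z=te-q$, and the ratio $r=z^+/z$ and the new deviation $v^+$ satisfy

$$r=1-\tau-\bar q,\qquad rv^+=-Pq. \tag{3}$$

**Lemma 1**

(i) $t$ is admissible if and only if $r>0$ and $\|Pq\|\le\alpha r$.

(ii) $r$ is strictly increasing in $t$, and

$$1-\tau-\frac{\tau\alpha}{\sqrt n}-\frac{\alpha^2}n\ \le\ r\ \le\ 1-\tau+\frac{\tau^2}4+\frac{\tau\alpha}{\sqrt n}\ \le\ 1-\frac\tau2 .$$

(iii) If a smallest admissible $t$ exists, the Algorithm selects it, and $\|Pq\|=\alpha r$ there. Otherwise the infimum of the admissible values gives a strictly complementary optimal pair, with $r=0$ and $Pq=0$.

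*Proof.* The condition in (i) is necessary by (3). Conversely, it makes every product $(1+d_i)(t-d_i)$ positive. The two factors sum to $1+t$, so both are positive, and (i) follows.

With $u=Te$, (2) and (3) give

$$r=1-\tau+\frac{\tau^2u^T(e-u)-\tau(2u-e)^T\eta-\|\eta\|^2}{n}.$$

Here $0\le u^T(e-u)\le n/4$ and $\|2u-e\|\le\sqrt n$. This gives the bounds in (ii), and $dr/d\tau\le-\frac12+\alpha/\sqrt n<0$.

The value $t=0$ is not admissible, since $s^+>0$ would then force $\triangle x<0$, contrary to A2. Thus a smallest admissible $t$ is positive, and the safeguard binds there by continuity. If the infimum is not admissible, then $r=0$ and $Pq=0$ there. All products then vanish, while their nonnegative factors still sum to $1+t$. Q.E.D.

In the second case of (iii) we call the step *terminal*, set $r_k=0$, and stop. In either case, any admissible $t$ gives an upper bound on $r_k$.

## 3. The Form of the Step

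Call the numbers

$$x_i^*\quad(i\in B^*),\qquad \sqrt z,\qquad z/s_j^*\quad(j\in N^*)$$

the *scales* of exponent $0$, $\frac12$ and $1$, respectively. Two scales of different exponents coincide only when $z$ is one of the *critical values* $(x_i^*)^2$, $(s_j^*)^2$, $x_i^*s_j^*$. There are at most $n^2$ of these. Define

$$\sigma=\sigma(z)=\max_{\zeta\ \text{critical}}\ \min(z/\zeta,\ \zeta/z)^{1/2}.$$

The ratio of two scales of different exponents is at most $\sigma$ or at least $1/\sigma$. Also $\sigma\to0$ as $z\to0$.

**Lemma 2**

For a safe pair, every $x_i$ is within a factor $K_1=16n^4\kappa$ of a scale. If $Q=0$, the scale $\sqrt z$ is not needed.

*Proof.* Let $h=x-x^*$. From $h^T(s-s^*)=\|Rh\|^2$ we obtain

$$x^Ts^*+s^Tx^*+\|Rh\|^2=nz. \tag{4}$$

Since $x_is_i\ge z/2$, it follows that

$$x_i^*\le2nx_i,\qquad x_is_i^*\le nz. \tag{5}$$

If $x_i\le2x_i^*$, we are done. Otherwise $h_i>x_i/2$. By F1 there is a circuit $(g,Rg)$ with $x_i/(2n)\le g_i\le x_i$, whose entries agree in sign with those of $(h,Rh)$ and are no larger in modulus. Since $s^Tg=(s^*)^Tg+(Rh)^TRg$,

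$$\frac z{4n}\le s_ig_i\le\sum_{g_j<0}s_j|g_j|+\sum_{g_j>0}s_j^*g_j+\sum_l(Rh)_l(Rg)_l .$$

There are at most $2n$ terms on the right, so one is at least $z/(8n^2)$. According to the sum in which it lies, (4) gives one of

$$\frac{x_j^*}{8n^3}\le|g_j|\le x_j^*,\qquad \frac{z}{8n^2s_j^*}\le g_j\le\frac{nz}{s_j^*},\qquad \frac{\sqrt z}{8n^{5/2}}\le|(Rg)_l|\le\sqrt{nz}.$$

The third case cannot occur if $Q=0$. The entry so found is within a factor $\kappa$ of $g_i$. Q.E.D.

Away from the critical values, the three kinds of variables almost decouple, and the step has an explicit form.

**Lemma 3**

There is $K=(n\kappa)^{O(1)}$ with the following property. Every safe pair with $K\sigma\le1$ has a partition $(B,J,N)$ of the indices such that, up to errors of norm at most $K\sigma$,

$$Te_B=-\eta_B,\qquad Te_J=\tfrac12(e_J-\eta_J),\qquad Te_N=e_N, \tag{6}$$

and, for every $t\in[0,1]$,

$$q=-\frac{\tau^2}4e_J+g,\qquad\text{where}\quad |g_i|\le|\eta_i|(\tau+|\eta_i|). \tag{7}$$

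If $Q=0$, then $J=\emptyset$. For all sufficiently small $z$, the partition is $(B^*,J^*,N^*)$.

*Proof.* Take $K>2nK_1^2$. Put $i$ in $B$, $J$ or $N$ according as its scale in Lemma 2 has exponent $0$, $\frac12$ or $1$. The exponent is unique because $K_1^2\sigma<1$. Write $\approx$ for equality up to $(n\kappa)^{O(1)}\sigma$.

If $i\notin B$ and $x_i^*>0$, then by (5) the ratio of $x_i^*$ to the scale of $x_i$ is less than $1/\sigma$. It is therefore at most $\sigma$. The same reasoning applies to the ratio of the scale of $x_i$ to $z/s_i^*$. Thus

$$x_i^*/x_i\approx0\quad(i\notin B),\qquad x_is_i^*/z\approx0\quad(i\notin N). \tag{8}$$

Let $\pi=(x,\sqrt z\,e)$, with one entry for each coordinate of $W$. The nonzero columns of the maps in F2 are circuits having an entry equal to one. Taking $\Omega=\operatorname{diag}(\pi)^{-2}$ gives $|\pi_i\Pi_{ij}/\pi_j|\le\kappa$. By symmetry,

$$|\Pi_{ij}|\le\kappa\min(\pi_i/\pi_j,\ \pi_j/\pi_i). \tag{9}$$

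Let $J'$ consist of $J$ and the coordinates belonging to $R$. By (9), $\Pi$ is block diagonal with respect to $(B,J',N)$, up to $\approx$.

With $h=x-x^*$, the vectors

$$\phi=(X^{-1}h,\ Rh/\sqrt z),\qquad \psi=(X(s-s^*)/z,\ -Rh/\sqrt z)$$

satisfy $\Pi\phi=\phi$ and $\Pi\psi=0$, and have norm $O(n)$ by (4). Hence $\Pi\phi_F\approx\phi_F$ and $\Pi\psi_F\approx0$ for each block $F$. By (8),

$$\psi_B\approx(w_B,0),\qquad \phi_N\approx(e_N,0),\qquad \phi_{J'}+\psi_{J'}\approx(e_J+w_J,0),$$

and the first $n$ coordinates of $\phi_{J'}$ are $\approx e_J$. Therefore

$$Tw_B\approx0,\qquad Te_N\approx e_N,\qquad T(e_J+w_J)\approx e_J.$$

Since $w=e+v$ and $Tv_F\approx\eta_F$ for $F=B,J,N$, this is (6). Substitution in (2) gives

$$q_i\approx\begin{cases}-t\eta_i(\tau-t\eta_i),& i\in B,\\ (1-\tau/2)^2\eta_i^2-\tau^2/4,& i\in J,\\ \eta_i(\tau+\eta_i),& i\in N.\end{cases}$$

After enlarging $K$, we have (6) and (7) with the stated errors.

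For small $z$, (5) gives $B^*\subseteq B$ and $N^*\subseteq N$. Safe pairs with $z\to0$ are bounded, by A2 and the inequality $(x-\hat x)^T(s-\hat s)\ge0$ for a fixed positive pair $(\hat x,\hat s)$. Their limit points are optimal. Now $x_i$ is bounded away from zero when $i\in B$, and so is $s_i$ when $i\in N$. Maximality of the supports gives the reverse inclusions. Q.E.D.

## 4. The Ratio for General Problems

Define

$$\rho_n=\frac{1+\alpha}{1+\sqrt{1-\alpha^2/n}}.$$

Then $\rho_n<0.654$, and $\rho_n=\frac{1+\alpha}2+O(1/n)$, where $\frac{1+\alpha}2=0.6464\ldots$.

**Theorem 1**

(i) In every run, all but $O(n^{2.5}\log(n\kappa))$ iterations have $r_k\le1-\frac18n^{-1/4}$. If $Q=0$, all but that many have $r_k\le\frac23$.

(ii) If QP is strictly complementary, then $r_k\le\rho_n+o(1)$.

*Proof.* Let $\xi=K\sigma(z^k)$. If $\xi>10^{-3}$, then $\ln z^k$ is within $O(\log(n\kappa))$ of the logarithm of a critical value. Every iteration lowers $\ln z$ by at least $\frac1{4\sqrt n}$, so this happens $O(n^{2.5}\log(n\kappa))$ times. Assume now that $\xi\le10^{-3}$.

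Try $\tau=\frac14n^{-1/4}\le0.211$. Since $\|Pe_J\|\le\sqrt n/2$, (7) gives

$$\|Pq\|\le\tfrac1{128}+\alpha(\tau+\alpha)+\xi<0.54\,\alpha .$$

Lemma 1(ii) gives $r>0.7$. The trial is therefore admissible, and $r_k\le1-\tau/2$.

If $J=\emptyset$, try instead the $t$ for which $r=\rho:=\rho_n+2\xi$. It exists by Lemma 1(ii). Then $\tau=1-\rho-\bar q$, so (7) gives

$$\|q\|\le G+\alpha|\bar q|,\qquad G=\alpha(1-\rho+\alpha)+\xi.$$

Maximizing over $\bar q$ and using the definition of $\rho$,

$$\|Pq\|^2=\|q\|^2-n\bar q^2\le\frac{G^2}{1-\alpha^2/n}\le\alpha^2\rho^2 .$$

Hence $r_k\le\rho_n+2\xi<\frac23$. Lemma 3 now gives both remaining assertions. Q.E.D.

**Corollary 1**

For $0<\epsilon<z^0$, the Algorithm stops within

$$8n^{1/4}\ln(z^0/\epsilon)+O(n^{2.5}\log(n\kappa))$$

iterations. If $Q=0$, the first term can be replaced by $\log_{3/2}(z^0/\epsilon)$.

The next theorem gives the ratio when strict complementarity fails. No step is terminal in this case, by Lemma 1(iii).

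**Theorem 2**

Let $J^*\neq\emptyset$ and $D=|J^*|(n-|J^*|)/n$. In every run, for all sufficiently large $k$,

$$r_k=1-2\sqrt\alpha\,D^{-1/4}+O(D^{-1/2}).$$

*Proof.* Since $D\ge\frac12$, we may assume that $D$ exceeds any given absolute constant. For large $k$ we have $J=J^*$ and $\|Pe_J\|=\sqrt D$. The safeguard binds, so (7) gives

$$\Big|\frac{\tau^2}4\sqrt D-\alpha r_k\Big|\le\|g\|+o(1),\qquad \|g\|\le\alpha(\tau+\|\eta^k\|_\infty). \tag{10}$$

Thus $\tau=O(D^{-1/4})$. As $D\le n/4$, Lemma 1(ii) gives $r_k=1-\tau+O(D^{-1/2})$. In particular $\alpha/r_k\le\frac12$.

By (3) and (7),

$$r_kv^{k+1}=\frac{\tau^2}4Pe_J-Pg+o(1).$$

Apply the matrix $T$ of iterate $k+1$. The vector $Pe_J$ is a combination of $e_B,e_J,e_N$ with coefficients of modulus at most one, so $\|TPe_J\|_\infty=O(1)$ by (6). Also $\|TPg\|_\infty\le\|g\|$. Hence

$$\|\eta^{k+1}\|_\infty\le\tfrac12\|\eta^k\|_\infty+O(D^{-1/4})+o(1).$$

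Eventually $\|\eta^k\|_\infty$ and $\|g\|$ are $O(D^{-1/4})$. Then (10) reads $\tau^2\sqrt D/4=\alpha+O(D^{-1/4})$, so $\tau=2\sqrt\alpha D^{-1/4}+O(D^{-1/2})$. Q.E.D.

For even $n$, minimize $\frac12\sum_{i\le n/2}x_i^2$ subject to $e^Tx=1$, $x\ge0$. Here $D=n/4$, and every run eventually has ratio $1-2\sqrt{2\alpha}\,n^{-1/4}+O(n^{-1/2})$. Thus the exponent $1/4$ in Corollary 1 cannot be lowered, whatever additive term independent of $\epsilon$ is allowed.

## 5. The Ratio for Nondegenerate Problems

In this section QP is nondegenerate. We write $B=B^*$, $N=N^*$, $\nu=|N|$ and $a=v_N$. The phrase "$z$ is small" means that $z$ is below a threshold depending only on the problem.

**Lemma 4**

There is $M$, depending only on the problem, such that every safe pair with small $z$ satisfies

$$\|q-a(\tau e+a)\|\le Mz\qquad\text{for all } t\in[0,1]. \tag{11}$$

*Proof.* Write $\lesssim$ for inequality up to a factor depending on the problem. By (5), $x_i\gtrsim1$ on $B$ and $x_i\lesssim z$ on $N$. Hence (9) gives $\|T_{BN}\|\lesssim z$.

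Since $x^*$ is unique, the equations $Ah=0$, $Rh=0$, $h_N=0$ force $h=0$. So $\|h\|\lesssim\|h_N\|+\|Rh\|$ when $Ah=0$. Every unit vector in the range of $\Pi$ therefore has $B$-part $\lesssim\sqrt z$, and $\|T_{BB}\|\lesssim z$.

Since $s^*$ is unique, the columns of $A$ in $B$ span its column space. For a unit vector $g$ supported on $N$, we can thus solve $Ah=0$ with $h_N=Xg$ and $\|h\|\lesssim z$. The squared distance from $(g,0)$ to the range of $\Pi$, which equals $g^T(I-T)g$, is then $\lesssim z$.

Consequently $T$ differs from the coordinate projection onto $N$ by $\lesssim z$. Now (2) gives (11). Q.E.D.

Lemma 4 suggests the answer. Apart from its error term, an active variable is updated by $x_i^+=tx_i(1-a_i/t)$. This is a contraction by $t$ combined with a Newton centering step of length $1/t$. Newton's method becomes unstable beyond step length two, so one expects $t$ to be near $\frac12$.

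The following two lemmas make this precise. The first shows that a ratio above $\frac12$ is compensated at the next iteration.

**Lemma 5**

There is an absolute $\gamma>0$ such that, if $z^k$ is small and step $k$ is not terminal,

$$r_k+r_{k+1}\le1-\gamma E_k+O(n^{-1/2}),\qquad E_k=\|a^k+a^{k+1}\|^2+\alpha^2-\|a^k\|^2\ge0 .$$

*Proof.* Put $\delta=n^{-1/2}$. We may assume that $n$ is large, and we take $z^k$ small enough that all errors arising from (11) are absorbed in $O(\delta)$. By (11), $\bar q=O(\delta)$ for every trial step.

Theorem 1(ii) gives $r_k,r_{k+1}\le0.647$. If $r_k\le0.351$, the claim follows because $E_k\le5\alpha^2$. So let $r=r_k>0.351$. The value $\tau=1-r-\bar q$ selected at step $k$ then satisfies

$$0.35\le\tau\le0.65,\qquad \tau/r\le13/7 .$$

Write

$$a=a^k,\quad a'=a^{k+1},\quad p=a+a',\quad \ell=\alpha^2-\|a\|^2,\quad \theta=\frac{|B|}n,\quad Z=\frac{\tau e^Ta}{\sqrt n}.$$

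Then $|Z|\le\alpha$ and $\sqrt n\,\bar q=Z+O(\delta)$. Since $e^Tv_B=-e^Ta$, the Cauchy-Schwarz inequality gives

$$Z^2/\theta\le\tau^2\ell . \tag{12}$$

Up to the errors from (11), equation (3) gives $v_i^{k+1}=\bar q/r$ on $B$, and

$$ra_i'=\bar q-\tau a_i-a_i^2\qquad(i\in N). \tag{13}$$

As $e^Tv^{k+1}=0$ and $\|v^{k+1}\|=\alpha$, we obtain

$$re^Ta'=-|B|\bar q+O(\delta),\qquad \|a'\|^2=\alpha^2-\theta Z^2/r^2+O(\delta). \tag{14}$$

At step $k+1$, first try $\tau'=r$, so that $q'=a'(re+a')$. By (14), its mean is $\bar q'=-\theta\bar q+O(1/n)$. The vector $\bar qe-q'$ equals $\bar q$ on $B$, and by (13) it equals $\tau a+p(a-a')$ on $N$. Subtracting its mean,

$$\|Pq'\|^2=\|\tau a+p(a-a')\|^2+\big(\theta-(1+\theta)^2\big)Z^2+O(\delta). \tag{15}$$

Equation (13) can be written $a_i^2=\bar q+(r-\tau)a_i-rp_i$. Together with $a_i^2-a_i'^2=p_i(2a_i-p_i)$, it yields

$$a_i(a_i^2-a_i'^2)=-(r+\tau+a_i)p_i^2+(r-\tau)(a_i^2-a_i'^2)+2\bar qp_i .$$

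Expanding the square therefore gives

$$\|\tau a+p(a-a')\|^2=\tau^2\|a\|^2+2\tau(r-\tau)(\|a\|^2-\|a'\|^2)+\sum_{i\in N}(4\tau\bar qp_i-\beta_ip_i^2)+O(\delta), \tag{16}$$

where

$$\beta_i=2\tau(r+\tau+a_i)-(a_i-a_i')^2\ge0.7(1-\alpha)-4\alpha^2-O(\delta)\ge0.15 .$$

Since $\beta_i=2\tau+O(\delta+|a_i|+|a_i'|)$, we have

$$\sum_{i\in N}\frac1{\beta_i-0.02}=\frac{\nu}{2\tau-0.02}+O(\sqrt n).$$

Also $4\tau^2/(2\tau-0.02)\le1.33$. Completing the square in each $p_i$,

$$\begin{aligned}\sum_{i\in N}(4\tau\bar qp_i-\beta_ip_i^2)&\le-0.02\|p\|^2+\sum_{i\in N}\frac{4\tau^2\bar q^2}{\beta_i-0.02}\\ &\le-0.02\|p\|^2+1.33(1-\theta)Z^2+O(\delta).\end{aligned} \tag{17}$$

Now combine (14)–(17), using $\tau(2r-\tau)\ge\tau^2/13$ and $2\tau(r-\tau)/r^2\le\frac12$. The result is

$$\|Pq'\|^2\le\tau^2\alpha^2-\frac{\tau^2\ell}{13}-0.02\|p\|^2+(0.33-1.83\,\theta)Z^2+O(\delta).$$

Since $\theta(0.33-1.83\,\theta)<\frac1{26}$, (12) bounds the term in $Z^2$ by $\tau^2\ell/26$. Hence, for an absolute $\gamma_1>0$,

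$$\|Pq'\|\le\alpha(1-r)-\gamma_1E_k+O(\delta). \tag{18}$$

Finally, change the trial to $\tau'=r+u$ with $|u|$ small. Its ratio is $1-r-u+O(\delta)$. If $u\ge0$, the norm in (18) grows by at most $\alpha u$. If $u<0$, the new vector is a convex combination of $Pq'$ and $P(a'^2)$. The latter has norm at most $\alpha^2<\alpha(1-r)$, so the new norm is at most $\alpha(1-r)+O(\delta)$.

Choose an absolute $\gamma$ small enough and an absolute $C$ large enough. By Lemma 1(i), $u=\gamma E_k-C\delta$ is admissible when it is nonnegative, and $u=-C\delta$ is admissible otherwise. In both cases $u\ge\gamma E_k-2C\delta$, which proves the lemma. Q.E.D.

For the opposite inequality we follow the interquartile range of the active products. Let $\omega_k$ be the $\lceil\nu/4\rceil$-th largest minus the $\lceil\nu/4\rceil$-th smallest of the numbers $w_i^k$, $i\in N$.

**Lemma 6**

If $\nu$ exceeds an absolute constant and $z^k$ is small, then

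$$r_k\,\omega_{k+1}\ge\big(1-r_k-O(\nu^{-1/2})\big)\,\omega_k-2Mz^k .$$

For a terminal step, the left side is read as zero.

*Proof.* As in Lemma 5, $\tau\ge0.35>\alpha$. We claim that $\tau+a_i+a_j>0$ for distinct $i,j\in N$. Otherwise $a_i$ and $a_j$ are negative and $a_i^2+a_j^2\ge\tau^2/2$. Every positive entry of $a$ is then at most $\sqrt{\alpha^2-\tau^2/2}$. From $\alpha r_k=\|Pq\|$, (11) and the Cauchy-Schwarz inequality,

$$r_k+\tau\le2\tau+\sqrt{\alpha^2-\tau^2/2}+o(1)\le3\alpha+o(1)<0.9 .$$

This contradicts $r_k+\tau=1-\bar q=1+O(n^{-1/2})$.

The identity

$$a_i(\tau+a_i)-a_j(\tau+a_j)=(a_i-a_j)(\tau+a_i+a_j)$$

now shows that the numbers $a_i(\tau+a_i)$ are in the same order as the $a_i$. The two quartiles of the $a_i$ have modulus at most $2\alpha/\sqrt\nu$, because $\|a\|\le\alpha$. So the numbers $a_i(\tau+a_i)$ have interquartile range $(\tau+O(\nu^{-1/2}))\omega_k$.

By (11), passing to the $q_i$ moves each quartile by at most $Mz^k$. By (3), the interquartile range of the $q_i$, $i\in N$, is $r_k\omega_{k+1}$. Q.E.D.

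These lemmas give the main result.

**Theorem 3**

Let QP be nondegenerate, with $\nu$ active constraints at its solution.

(i) Every infinite run satisfies

$$\limsup_k\,(r_k+r_{k+1})\le1+O(n^{-1/2}),\qquad \limsup_k\,(z^k)^{1/k}\le\tfrac12+O(n^{-1/2}).$$

(ii) There are an absolute $\nu_0$ and a number $M_0$, depending only on the problem, with the following property. If $\nu\ge\nu_0$ and

$$\omega_k\ge M_0z^k\quad\text{for at least one }k, \tag{19}$$

then the run is infinite,

$$\limsup_{l\to\infty}\ \frac1l\sum_{k<l}\Big(|r_k+r_{k+1}-1|+\|v^k+v^{k+1}\|^2\Big)=O(\nu^{-1/2}), \tag{20}$$

and

$$\liminf_k\,(z^k)^{1/k}\ge\tfrac12\sqrt{1-\alpha^2}-O(\nu^{-1/2})>0,\qquad \tfrac12\sqrt{1-\alpha^2}=0.478\ldots \tag{21}$$

*Proof.* Part (i) follows from Lemma 5 and the arithmetic-geometric mean inequality.

For (ii), put $\delta=\nu^{-1/2}$. Since $\omega_k<1$, a large $M_0$ ensures that $z^k$ is small from the iterate in (19) onward. In particular $r_k\le0.647$ from then on. Whenever $\omega_k\ge Mz^k/\delta$, Lemma 6 shows that the step is not terminal and that

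$$\omega_{k+1}\ge(1-O(\delta))\,\frac{1-r_k}{r_k}\,\omega_k . \tag{22}$$

Let $F_k=(1-r_k)(1-r_{k+1})$, so that $0.12\le F_k\le1$. By Lemma 5,

$$\frac{r_kr_{k+1}}{F_k}=1+\frac{r_k+r_{k+1}-1}{F_k}\le1-|r_k+r_{k+1}-1|+O(\delta). \tag{23}$$

One application of (22) multiplies $\omega_k/z^k$ by at least $(1-O(\delta))(1-r_k)/r_k^2\ge0.8$. By (23), two consecutive applications multiply it by at least $(1-O(\delta))/(r_kr_{k+1})\ge2$. Take $M_0\ge2M/\delta$. Induction then shows that (22) holds at every step from the iterate in (19) onward.

Multiplying these inequalities and using $\omega_l<1$,

$$\liminf_{l\to\infty}\ \frac1l\sum_{k<l}\ln\frac{r_k}{1-r_k}\ge-O(\delta). \tag{24}$$

Take logarithms in (23) and average. By (24), the upper limit of the averages of $|r_k+r_{k+1}-1|$ is $O(\delta)$. By Lemma 5, the same holds for $E_k$. Since $\|v_B^k\|^2\le\alpha^2-\|a^k\|^2$, we have $\|v^k+v^{k+1}\|^2\le2E_k+2E_{k+1}$. This proves (20).

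Each factor of $F_k$ is eventually at least $\frac{1-\alpha}2-O(\delta)$, by Theorem 1(ii). Their sum is at least $1-O(\delta)$, by Lemma 5. Hence $F_k\ge\frac14(1-\alpha^2)-O(\delta)$. Writing $\ln r_k=\ln\frac{r_k}{1-r_k}+\ln(1-r_k)$ and using (24) gives (21). Q.E.D.

Since $\|v^k\|=\alpha$ for $k\ge1$, (20) says that most steps carry the deviation to nearly the opposite point of the safeguard sphere.

Condition (19) fails only if the middle half of the active products $x_i^ks_i^k$ agree to within $M_0(z^k)^2$ at every iteration. To measure how special this is, recall that each positive vector $\chi$ equals $Xs$ for exactly one positive pair. That pair is obtained by minimizing the objective plus the barrier $-\sum\chi_i\ln x_i$. A starting pair can therefore be specified by $z^0$ and $v^0$.

**Corollary 2**

Let QP be nondegenerate with $\nu\ge\nu_0$. Fix $z^0$, and draw $v^0$ uniformly from $\{v:e^Tv=0,\ \|v\|\le\alpha\}$. With probability at least $1-M_1z^0$, where $M_1$ depends only on the problem, the number of iterations for all sufficiently small $\epsilon$ lies between

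$$\big(0.939-O(\nu^{-1/2})\big)\log_2\frac1\epsilon\qquad\text{and}\qquad\big(1+O(\nu^{-1/2})\big)\log_2\frac1\epsilon .$$

*Proof.* If (19) fails at $k=0$, then $v^0$ lies in one of the slabs $|v_i-v_j|<M_0z^0$, $i\ne j$. Their total probability is at most $M_1z^0$. Otherwise Theorem 3 applies, and $1/\log_2(2/\sqrt{1-\alpha^2})>0.939$. Q.E.D.

Some condition like (19) is necessary. Minimize $x_2+\dots+x_n$ subject to $e^Tx=1$, $x\ge0$, from a start that is symmetric in the last $n-1$ variables. The active deviations keep a common value $a$, with $n(n-1)a^2\le\alpha^2$. Lemmas 1 and 4 then give $r_k\le(1+\alpha)/n+o(1)$.

## 6. Summary

The constant ratio reported for the safeguard line search holds eventually on every strictly complementary convex QP satisfying A1 and A2, with a constant below $2/3$ in every dimension. On nondegenerate problems with many active constraints, and under the separation condition (19), consecutive ratios sum to about one. The duality gap is then roughly halved per iteration, and convergence is not superlinear. Without strict complementarity, the leading term of one minus the ratio depends only on $n$ and $|J^*|$, and it can be as small as order $n^{-1/4}$.

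Two questions are not settled here. We have shown that (19) holds for most starting pairs with a small gap, but not that it holds for almost every starting pair. For strictly complementary problems with several optimal pairs, we have proved only the bound $\rho_n$, and we do not know whether $\frac12+O(n^{-1/2})$ still bounds the long-run ratio.
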